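# A Short Proof of the K-class Representation of the PULSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The p-uncorrelated least squares estimator (PULSE) minimizes the residual sum of squares over the acceptance region of a test of Anderson–Rubin type. This region need not be convex. Jakobsen and Peters proved that the minimizer is nevertheless unique, that it solves a convex program, and that it is a K-class estimator with a data-driven parameter. Their proof combines a geometric reduction to the convex program with strong duality. We obtain existence, uniqueness and the K-class representation from one chain of inequalities, and then read off the convex representation. The proof uses no duality theorem and needs fewer assumptions. The same chain solves the problem when the two-stage least squares estimator is rejected. We also give a short consistency proof that covers under-identified models.

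**Keywords:** Instrumental variables, K-class estimators, Anderson–Rubin test, non-convex optimization

## 1 Introduction

In instrumental variable models, ordinary least squares (OLS) is stable but biased, whereas two-stage least squares (TSLS) is consistent but can be highly variable. The PULSE is a compromise. It selects the best-fitting coefficient among those whose residuals pass a test of uncorrelatedness with the instruments.

The estimator is the first contribution of the thesis of Jakobsen (2021, Chapter 2), published as Jakobsen and Peters (2022). Its theory and its computation rest on a representation theorem: the non-convex problem is solved by following the K-class path from OLS and stopping at the first accepted point. This is Theorem 2.3 of the thesis, designated there as the main result on the PULSE, together with the Theorem 2.2 on which it is built. We give a simpler proof of both. The results of the thesis on distributional robustness and structure learning are separate and are not treated here.

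### 1.1 Related Work

K-class estimators go back to Theil (1958). They minimize a weighted sum of the OLS and TSLS losses, as does anchor regression (Rothenhäusler et al., 2021). The test is a version of that of Anderson and Rubin (1949), whose acceptance regions are quadrics (Dufour and Taamouti, 2005; Londschien and Bühlmann, 2024).

The only earlier proof of the representation theorem that we know of is that of Jakobsen and Peters. It has two stages. The first replaces the non-convex constraint by a convex one. It uses compactness, a shrinking of the feasible set, and an argument by contradiction along a line segment, with separate cases for the degree of identification. The second passes from the convex program to the K-class path. It uses Slater's condition, strong duality, injectivity and monotonicity of the path, and a decreasing bijection between constraint bounds and penalties.

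Our argument is an instance of the classical Lagrangian sufficiency principle (Everett, 1963), which does not require convexity. Quadratic programs with one quadratic constraint also have a general optimality theory (Moré, 1993; Pong and Wolkowicz, 2014). The substantial part of that theory is the existence of a suitable multiplier. We do not need it, because the stopping rule supplies the multiplier.

### 1.2 Summary and Contributions

Let $f$ and $g$ be the OLS and TSLS losses. The test accepts when $g\le cf$, for a constant $c>0$. A K-class estimator $a$ is the unique minimizer of $f+\lambda g$ for some $\lambda\geq0$. At the first accepted point of the path we have $\lambda g(a)=\lambda cf(a)$. Hence every other accepted point $\alpha$ satisfies

$$
(1+\lambda c)f(\alpha)\ \ge\ f(\alpha)+\lambda g(\alpha)\ >\ f(a)+\lambda g(a)\ =\ (1+\lambda c)f(a).
$$

So $a$ is the unique solution. The observation behind this chain is that the K-class loss is already a Lagrangian of the non-convex problem:

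$$
\frac{f+\lambda g}{1+\lambda c}=f+\frac{\lambda}{1+\lambda c}\,(g-cf).
$$

There is thus no need to pass through a convex program.

Section 2 states the representation theorem, and Appendix A contains its entire proof. Section 3 and Appendix B treat consequences and extensions, none of which is used in that proof.

## 2 Representations of the PULSE

### 2.1 Setup and Assumptions

Fix a response $\mathbf Y\in\mathbb R^n$, regressors $\mathbf Z\in\mathbb R^{n\times k}$ and exogenous variables $\mathbf A\in\mathbb R^{n\times q}$. Included exogenous variables appear as columns of both $\mathbf Z$ and $\mathbf A$. No relation between $q$ and $k$ is imposed. Let $P$ be the orthogonal projection onto the column space of $\mathbf A$, and put

$$
f(\alpha):=n^{-1}\|\mathbf Y-\mathbf Z\alpha\|^2,\qquad g(\alpha):=n^{-1}\|P(\mathbf Y-\mathbf Z\alpha)\|^2 .
$$

These are the losses $l^n_{\mathrm{OLS}}$ and $l^n_{\mathrm{IV}}$ of the thesis.

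**Assumption 1.** The matrix $[\mathbf Z\ \ \mathbf Y]$ has full column rank.

Then $f$ is a strictly positive quadratic with positive definite Hessian. The test statistic is $T_n:=ng/f$. Let $Q$ be the $1-p_{\min}$ quantile of the $\chi^2_q$ distribution, where $p_{\min}\in(0,1)$, and set $c:=Q/n$. We call $\alpha$ *accepted* if $T_n(\alpha)\le Q$, and *rejected* otherwise. The PULSE problem is

$$
\text{minimize } f(\alpha)\quad\text{subject to}\quad g(\alpha)\le cf(\alpha). \tag{1}
$$

Its solution, when it exists and is unique, is denoted by $\hat\alpha_{\mathrm{PULSE}}$. In this section only $c>0$ matters, so other scalings of the statistic are covered too.

### 2.2 Dual and Primal Representations

For $\lambda\ge0$, the quadratic $f+\lambda g$ has positive definite Hessian. Its unique minimizer is

$$
\hat\alpha_{\mathrm K}(\lambda)=\big(\mathbf Z^\top(I+\lambda P)\mathbf Z\big)^{-1}\mathbf Z^\top(I+\lambda P)\mathbf Y ,
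$$

the K-class estimator with parameter $\kappa=\lambda/(1+\lambda)$. The formula shows that it is continuous in $\lambda$ and that $\hat\alpha_{\mathrm K}(0)=\hat\alpha_{\mathrm{OLS}}$.

The least squares loss $g$ attains its minimum $m$. Let $D:=(m,\,g(\hat\alpha_{\mathrm{OLS}})]$. For $t\in D$, the set $\{g\le t\}$ is non-empty, closed and convex, so $f$ has a unique minimizer $\hat\alpha_{\mathrm{Pr}}(t)$ on it. As in the thesis, define

$$
\lambda^\star:=\inf\{\lambda\ge0:\hat\alpha_{\mathrm K}(\lambda)\text{ is accepted}\},\qquad
t^\star:=\sup\{t\in D:\hat\alpha_{\mathrm{Pr}}(t)\text{ is accepted}\},
$$

with $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$. The primal family $\hat\alpha_{\mathrm{Pr}}$ is non-empty exactly under the following condition.

**Assumption 2.** The OLS estimator does not minimize $g$, that is, $D\neq\emptyset$.

**Theorem 1 (Representations of PULSE).** *Let Assumption 1 hold.*

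*(a) If $\lambda^\star<\infty$, then problem (1) has exactly one solution, namely $\hat\alpha_{\mathrm K}(\lambda^\star)$.*

*(b) If $\lambda^\star<\infty$ and Assumption 2 holds, then $t^\star=g(\hat\alpha_{\mathrm K}(\lambda^\star))\in D$ and*

$$
\hat\alpha_{\mathrm K}(\lambda^\star)=\hat\alpha_{\mathrm{Pr}}(t^\star)=\hat\alpha_{\mathrm{PULSE}} .
$$

*(c) If $t^\star>-\infty$, then the hypotheses of (b) hold.*

Parts (a) and (b) contain Theorem 2.3 of the thesis. Indeed, Assumption 1 is its Assumption 2.7, and Assumption 2 is the case $\kappa=0$ of its Assumption 2.9. Part (c) then gives its Theorem 2.2, without the hypothesis made there that $\hat\alpha_{\mathrm{Pr}}(t^\star)$ is accepted. Both of those theorems also assume that $\mathbf A^\top\mathbf Z$ has full rank, which is not needed.

## 3 Consequences and Extensions

### 3.1 Algorithm and Consistency

Let $\bar\alpha$ minimize $f$ over the affine space $\{g=m\}$. This is the TSLS estimator if $\mathbf A^\top\mathbf Z$ has full column rank. In the under-identified case it is the modified TSLS estimator of the thesis. Put

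$$
S:=n^{-1}\mathbf Z^\top\mathbf Z,\qquad G:=n^{-1}\mathbf Z^\top P\mathbf Z,\qquad \|v\|_S^2:=v^\top Sv .
$$

If $\mathbf A^\top\mathbf Z\ne0$, let $\rho$ be the smallest positive eigenvalue of $S^{-1/2}GS^{-1/2}$.

**Proposition 1 (The K-class path).** *Let Assumption 1 hold and let $\mathbf A^\top\mathbf Z\neq0$.*

*(a) The map $\lambda\mapsto T_n(\hat\alpha_{\mathrm K}(\lambda))$ is non-increasing.*

*(b) If $T_n(\bar\alpha)<Q$, then $\lambda^\star<\infty$. The converse holds under Assumption 2.*

*(c) If $\lambda^\star<\infty$, then $\|\hat\alpha_{\mathrm{PULSE}}-\bar\alpha\|_S^2\le Qf(\bar\alpha)/(n\rho)$.*

Parts (a) and (b) are due to Jakobsen and Peters, and justify their binary search for $\lambda^\star$. Following them, let $\hat\alpha_{\mathrm{PULSE+}}$ equal $\hat\alpha_{\mathrm{PULSE}}$ if $T_n(\bar\alpha)<Q$, and a fallback estimator $\hat\alpha_{\mathrm{ALT}}$ otherwise.

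**Theorem 2 (Consistency).** *Let the rows of $(\mathbf Y,\mathbf Z,\mathbf A)$ be i.i.d. copies of a vector $(Y,Z,A)$ with finite second moments. Suppose that $E[AA^\top]$ and $E[AZ^\top]$ have full rank, and that Assumption 1 holds almost surely for all large $n$.*

*(a) Let $q\ge k$ and $E[A(Y-Z^\top\alpha_0)]=0$. If $\hat\alpha_{\mathrm{ALT}}\to\alpha_0$ in probability, then $\hat\alpha_{\mathrm{PULSE+}}\to\alpha_0$ in probability.*

*(b) Let $q<k$. For any fallback estimator, $\hat\alpha_{\mathrm{PULSE+}}$ converges in probability to*

$$
\alpha^*:=\operatorname*{arg\,min}\big\{E[(Y-Z^\top\alpha)^2]\ :\ E[A(Y-Z^\top\alpha)]=0\big\}.
$$

Part (a) contains Theorem 2.4 of the thesis. Part (b) is anticipated there and supported by simulations, but not proved.

### 3.2 When TSLS Is Rejected

In an over-identified model, the acceptance region may be non-empty although $\lambda^\star=\infty$. Theorem 1 is then silent, but its proof still applies if the path is continued beyond TSLS.

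Put $L_\kappa:=(1-\kappa)f+\kappa g$ and $r:=\inf_\alpha g(\alpha)/f(\alpha)$. If $r<1$, then $\kappa_{\mathrm L}:=1/(1-r)$ is the parameter of the limited information maximum likelihood (LIML) estimator. The Hessian condition below is the usual one for that estimator to be well defined (see Londschien, 2025, Section 3).

**Proposition 2 (Continuation to LIML).** *Let Assumption 1 hold, let $r<1$, and let $L_{\kappa_{\mathrm L}}$ have positive definite Hessian. Suppose that some point is accepted. Then there is a smallest $\kappa\in[0,\kappa_{\mathrm L}]$ for which the minimizer of $L_\kappa$ is accepted, and this minimizer is the unique solution of (1).*

Londschien (2025) describes the PULSE as the K-class estimator with the smallest accepted $\kappa\ge0$. Proposition 2 shows that this description agrees with (1) also when that value is at least one.

## 4 Summary and Future Work

The K-class loss is a positive multiple of a Lagrangian of the PULSE problem, and stopping at the first accepted point enforces complementary slackness. These two facts prove the K-class representation.

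The proof of Theorem 1(a) uses only that $f$ and $g$ are continuous, and that $f+\lambda g$ has a unique minimizer which is continuous in $\lambda$. It therefore applies to nonlinear function classes with these properties. It does depend on the constraint having the form $g\le cf$. We leave open whether tests of other forms, such as heteroskedasticity-robust ones, admit a similar representation.

## Appendix A: Proofs of Results in Section 2

**Proof of Theorem 1.**

*(a)* Write $\lambda:=\lambda^\star$ and $a:=\hat\alpha_{\mathrm K}(\lambda)$. The function $\mu\mapsto(g-cf)(\hat\alpha_{\mathrm K}(\mu))$ is continuous, and $\lambda$ is the infimum of the points where it is non-positive. It is therefore non-positive at $\lambda$, and zero there if $\lambda>0$. So $a$ is accepted and $\lambda g(a)=\lambda cf(a)$.

Since $a$ is the unique minimizer of $f+\lambda g$, every accepted $\alpha\ne a$ satisfies

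$$
(1+\lambda c)f(\alpha)\ \ge\ f(\alpha)+\lambda g(\alpha)\ >\ f(a)+\lambda g(a)\ =\ (1+\lambda c)f(a).
$$

Hence $f(\alpha)>f(a)$, which proves (a).

For the other two parts, note that

$$
g(\hat\alpha_{\mathrm{Pr}}(t))=t\qquad\text{for all }t\in D. \tag{2}
$$

Otherwise $\hat\alpha_{\mathrm{Pr}}(t)$ would minimize $f$ on the open set $\{g<t\}$. It would then equal $\hat\alpha_{\mathrm{OLS}}$, so $g(\hat\alpha_{\mathrm{OLS}})<t$, contrary to $t\in D$.

*(b)* Put $s:=g(a)$. Every $\alpha\neq a$ with $g(\alpha)\le s$ satisfies

$$
f(\alpha)>f(a)+\lambda\big(s-g(\alpha)\big)\ge f(a). \tag{3}
$$

We check that $s\in D$. If $g(\hat\alpha_{\mathrm{OLS}})<s$, then (3) gives $f(\hat\alpha_{\mathrm{OLS}})>f(a)$, which is impossible. If $s=m$, then $\nabla g(a)=0$ and $\nabla f(a)=-\lambda\nabla g(a)=0$. This gives $a=\hat\alpha_{\mathrm{OLS}}$, contrary to Assumption 2.

Thus $s\in D$, and (3) says that $\hat\alpha_{\mathrm{Pr}}(s)=a$, which is accepted. Now let $t\in D$ with $t>s$. Then $\hat\alpha_{\mathrm{Pr}}(t)\ne a$ by (2), and $f(\hat\alpha_{\mathrm{Pr}}(t))\le f(a)$ because $g(a)\le t$. By (a), $\hat\alpha_{\mathrm{Pr}}(t)$ is rejected. Hence $t^\star=s$.

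*(c)* Choose $t\in D$ such that $b:=\hat\alpha_{\mathrm{Pr}}(t)$ is accepted. As $D\ne\emptyset$, Assumption 2 holds. Let $\beta$ minimize $g$, put $\mu:=f(\beta)/(t-m)>0$, and let $u:=\hat\alpha_{\mathrm K}(\mu)$. Then

$$
\mu g(u)\le f(u)+\mu g(u)\le f(\beta)+\mu m=\mu t .
$$

So $g(u)\le t$, and therefore $f(b)\le f(u)$. By (2),

$$
g(u)\le t=g(b)\le cf(b)\le cf(u).
$$

Thus $u$ is accepted, and $\lambda^\star\le\mu<\infty$. $\square$

## Appendix B: Proofs of Results in Section 3

The comparison argument for Proposition 1(a) and the bound $g(\hat\alpha_{\mathrm{PULSE}})\le cf(\bar\alpha)$ also appear in the thesis, the latter for identified models. Inequality (4) below turns that bound into a distance estimate for every degree of identification.

**Proof of Proposition 1.** Let $0\le\lambda<\mu$, and let $\Delta f$ and $\Delta g$ be the increments of $f$ and $g$ from $\hat\alpha_{\mathrm K}(\lambda)$ to $\hat\alpha_{\mathrm K}(\mu)$. Optimality of the two points gives

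$$
\Delta f+\lambda\Delta g\ge0\ge\Delta f+\mu\Delta g .
$$

Hence $\Delta g\le0$, and then $\Delta f\ge0$. This proves (a).

Put $\delta:=\hat\alpha_{\mathrm K}(\lambda)-\bar\alpha$. The function $g$ is invariant under translation by $N:=\ker G$. So each of $\hat\alpha_{\mathrm K}(\lambda)$ and $\bar\alpha$ minimizes $f$ on its own translate of $N$. The gradients of $f$ at these points are therefore orthogonal to $N$, and so is their difference $2S\delta$. Equivalently, $S^{1/2}\delta$ is orthogonal to $S^{1/2}N=\ker(S^{-1/2}GS^{-1/2})$. As $\bar\alpha$ minimizes $g$, it follows that

$$
\rho\,\|\delta\|_S^2\le\delta^\top G\delta=g(\hat\alpha_{\mathrm K}(\lambda))-m. \tag{4}
$$

Comparing the values of $f+\lambda g$ at the two points gives

$$
f(\hat\alpha_{\mathrm K}(\lambda))+\lambda\big(g(\hat\alpha_{\mathrm K}(\lambda))-m\big)\le f(\bar\alpha). \tag{5}
$$

By (4) and (5), $\hat\alpha_{\mathrm K}(\lambda)\to\bar\alpha$ as $\lambda\to\infty$. So $T_n(\bar\alpha)<Q$ implies $\lambda^\star<\infty$.

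Now suppose that $\lambda^\star<\infty$, and let $a:=\hat\alpha_{\mathrm K}(\lambda^\star)$. By (5), $g(a)\le cf(a)\le cf(\bar\alpha)$. Together with (4), this proves (c). Under Assumption 2, Theorem 1(b) gives $g(\bar\alpha)=m<g(a)\le cf(\bar\alpha)$, which is the converse in (b). $\square$

**Proof of Theorem 2.** The matrix $E[ZZ^\top]$ is positive definite, since otherwise $\mathbf Z$ would almost surely be rank deficient. By the law of large numbers, $\mathbf A^\top\mathbf A$ and $C:=n^{-1}\mathbf A^\top\mathbf Z$ have full rank with probability tending to one. On this event,

$$
\bar\alpha=\begin{cases}
(\mathbf Z^\top P\mathbf Z)^{-1}\mathbf Z^\top P\mathbf Y, & q\ge k,\\[2pt]
\hat\alpha_{\mathrm{OLS}}+S^{-1}C^\top(CS^{-1}C^\top)^{-1}\big(n^{-1}\mathbf A^\top\mathbf Y-C\hat\alpha_{\mathrm{OLS}}\big), & q<k.
\end{cases}
$$

Both expressions are functions of the sample second moments and are continuous at the population moments, where they equal $\alpha_0$ and $\alpha^*$, respectively. So $\bar\alpha$ converges in probability to the claimed limit, and $f(\bar\alpha)=O_P(1)$.

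On the same event, $\rho$ is the $\min(q,k)$-th largest eigenvalue of $S^{-1/2}GS^{-1/2}$. It therefore converges in probability to a positive number, while $S\to E[ZZ^\top]$. Proposition 1(b) and (c) now give

$$
\|\hat\alpha_{\mathrm{PULSE+}}-\bar\alpha\|\,\mathbf 1\{T_n(\bar\alpha)<Q\}=O_P(n^{-1/2}).
$$

In case (a), the consistent estimator $\hat\alpha_{\mathrm{ALT}}$ is used when $T_n(\bar\alpha)\ge Q$. In case (b), that event has probability tending to zero, because $g(\bar\alpha)=0$ whenever $C$ has full row rank. $\square$

**Proof of Proposition 2.** We have $L_{\kappa_{\mathrm L}}=\kappa_{\mathrm L}(g-rf)\ge0$. If its minimum were positive, then $L_{\kappa_{\mathrm L}}/f$ would be bounded away from zero, since $L_{\kappa_{\mathrm L}}$ has positive definite Hessian and $f$ is quadratic. This would contradict the definition of $r$. So the minimizer of $L_{\kappa_{\mathrm L}}$ satisfies $g=rf$. As some point is accepted, $r\le c$, and this minimizer is accepted.

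For $\kappa\in[0,\kappa_{\mathrm L}]$, the function $L_\kappa$ is a convex combination of $f$ and $L_{\kappa_{\mathrm L}}$. It therefore has positive definite Hessian and a unique minimizer, which is continuous in $\kappa$. Hence there is a smallest $\kappa$ whose minimizer $a$ is accepted, and $\kappa g(a)=\kappa cf(a)$ as in Appendix A.

Put $w:=1-\kappa+\kappa c$. Then $w\ge1-\kappa(1-r)\ge0$. Every accepted $\alpha\ne a$ satisfies

$$
wf(\alpha)\ \ge\ L_\kappa(\alpha)\ >\ L_\kappa(a)\ =\ wf(a).
$$

This forces $w>0$ and $f(\alpha)>f(a)$. $\square$
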